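# Hearing the topology of a disordered surface: the Kravtsov–Yudson tails for Gaussian band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\times N$ Gaussian band matrices whose variance profile is a discretized heat kernel on an arbitrary smooth compact surface. All three symmetry classes are treated, with conductance $g\ge(\log N)^{C}$. We prove the Altshuler–Shklovskii formula for smooth bulk statistics with relative error $1/g$ for $\beta=1,4$ and $1/g^2$ for $\beta=2$, up to logarithms. This yields, in smoothed form, the topological tail $-\chi/(6\pi^2\beta s^2)$ and the boundary tail predicted by Kravtsov and Yudson. For $g\le N^{1/7}$ both hold throughout the predicted ranges of $s$, up to logarithms at the upper ends. If $g\le N/(\log N)^C$ and the band width and symmetry class are known, the eigenvalues of a single sample determine the Euler characteristic with probability tending to one. They also distinguish any two surfaces with different Laplace spectra.

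---

Below the Thouless energy, the levels of a disordered conductor are expected to follow Wigner–Dyson statistics and to carry no trace of the shape of the sample. Above it, according to Altshuler and Shklovskii [1], their correlations are governed by the return probability of a diffusing particle. In two dimensions the leading contribution to the tail of the two-level function $R(s)$ cancels. The same happens at an Anderson transition, where the statistics are found numerically to depend on the boundary conditions [2].

On a torus, the cancellation leaves a weak-localization term [3]. Kravtsov and Yudson [4] predicted that on other surfaces geometry takes over:
$$
R_{\rm top}(s)=-\frac{\chi}{6\pi^2\beta s^2},\qquad
R_{\rm b}(s)=-\frac1{8\beta(\pi g_b)^{1/2}(2\pi s)^{3/2}}. \tag{1}
$$
Here $s$ is the energy difference in units of the level spacing and $\chi$ is the Euler characteristic. The parameter $g_b$ is the diffusion constant divided by the level spacing and by the squared length of the boundary. Put
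$$q=1\quad(\beta=1,4),\qquad q=2\quad(\beta=2).$$
The first law was predicted for closed surfaces when $g\ll s\ll g^{1+q}$, and the second for surfaces with boundary when $g\ll s\ll g^{1+2q}$.

To our knowledge, neither law has been proved in a microscopic model. Erdős and Knowles [5] proved the Altshuler–Shklovskii formulas for band matrices on flat tori, at energy resolutions much larger than $g^{-1/3}$. Quantum diffusion for complex band matrices on the flat two-dimensional torus is due to Dubova, Yang, Yau and Yin [6], and for polylogarithmic band width to Lai and Yang [7]. The topological tail is smaller than the cancelling term by a factor $g/s$. Reaching the end of its range therefore requires relative accuracy $g^{-q}$, in a system without translation invariance.

One may also ask, in the spirit of Kac [8], what a single sample reveals. Gaudreau Lamarre and Pan [9] recover the area and perimeter of a planar domain from one spectrum of the white-noise Anderson Hamiltonian. Their expansion stops before the term that contains $\chi$.

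In this paper we prove both laws (1) for a Gaussian band model, and show that one sample suffices to measure $\chi$.

Let $\Sigma$ be a compact connected smooth Riemannian surface of area one, with smooth or empty boundary. It need not be orientable. Let $\lambda_i$ be the Neumann eigenvalues of $-\Delta$, and let $p_t(u,v)$ be the heat kernel. By [10], for all $t>0$,
$$
p(t):=\sum_ie^{-t\lambda_i}=\frac1{4\pi t}+\frac{|\partial\Sigma|}{8\sqrt{\pi t}}+\frac\chi6+O(\sqrt t). \tag{2}
$$

Cut $\Sigma$ into $N/3$ cells of equal area and diameter $O(N^{-1/2})$; such partitions exist [11]. On each cell, take the functions that are affine in a chart of a fixed finite atlas, and choose an orthonormal basis of three such functions with equal positive integrals. This gives orthonormal functions $e_1,\dots,e_N$ with $\int e_a=N^{-1/2}$ and $\sum_ae_a=N^{1/2}$. We use affine functions to keep the discretization error below $g^{-2}$. For $0<\tau\le1$ set
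$$\Pi^0_{ab}=\langle e_a,e^{\tau\Delta/2}e_b\rangle .$$
We shall see that $\Pi^0_{ab}\ge-N^{-100}$. Replace the negative entries by zero and adjust the diagonal to keep the row sums equal to one. Call the result $\Pi$, and put
$$S=\Pi^2,\qquad g=N\tau .$$
Thus $S$ discretizes $e^{\tau\Delta}$. Up to constants, $g$ is both the number of sites within one band width and the conductance, and $\tau$ is the Thouless energy.

The Hamiltonian is $H_{ab}=\sqrt{S_{ab}}\,W_{ab}$, where $W$ is a GOE, GUE or GSE matrix with $\mathbb E|W_{ab}|^2=1$ for $a\ne b$. For $\beta=4$, $\operatorname{Tr}$ means half the complex trace, so each Kramers pair is counted once.

Fix $E\in(-2,2)$ and real $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$. Define
$$
F_i(x)=\varphi_i\Big(\frac{x-E}\omega\Big),\qquad
\hat F_i(k)=\frac1\pi\int_0^\pi F_i(2\cos\theta)\cos k\theta\,d\theta .
$$
Constants may depend on the fixed data, but not on $N,\tau,\omega$. We always assume $N$ large.

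**Theorem 1.** *There are constants $C_0,C,\omega_0>0$ such that, for $g\ge(\log N)^{C_0}$ and $\tau\le\omega\le\omega_0$,*
$$
\operatorname{Cov}\big(\operatorname{Tr}F_1(H),\operatorname{Tr}F_2(H)\big)
=\frac2\beta\sum_{k\ge1}k\,p(k\tau)\hat F_1(k)\hat F_2(k)
+O\Big(\frac{(\log N)^C}{g^q}\,\frac\omega\tau\Big). \tag{3}
$$

The variance of each statistic is of order $\omega/\tau$, so this is the required accuracy.

**Theorem 2.** *Suppose in addition that $\varphi_1,\varphi_2$ have disjoint supports. Put $s=N\omega$ and $D_0=\tau\sqrt{4-E^2}$. Then the covariance in (3) equals*
$$
-\frac1{\pi^2\beta}\iint\varphi_1(u)\varphi_2(v)\left[\frac{\chi}{6(u-v)^2}+\frac{|\partial\Sigma|\sqrt{\omega/D_0}}{16\sqrt2\,|u-v|^{3/2}}\right]du\,dv
+O\left(\sqrt{\frac gs}+\frac{s(\log N)^C}{g^{1+q}}+\frac{s^2}{Ng}\right). \tag{4}
$$

The two kernels are exactly those of (1), with diffusion constant $D_0$. The first two errors give the ranges stated in [4], up to logarithms at the upper ends. The third comes from the finite range of the hopping. It imposes no further restriction on either range when $g\le N^{1/7}$.

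For a single sample we replace the average over disorder by an average over energy. Let $\nu\ge1$, $\epsilon=\nu\tau$, and
$$
Y(m)=\epsilon^2\,m\partial_m\Big[(m^{-1}-m)\big(\operatorname{Tr}(H+m+m^{-1})^{-1}-Nm\big)\Big],
$$
$$
Q(\nu)=\frac{3\beta}{2\pi}\int_{\pi/3}^{2\pi/3}\big|Y(e^{-\epsilon/2+i\theta})\big|^2d\theta,\qquad
Z(\nu)=6\sum_i\Big(1+\frac{\lambda_i}\nu\Big)^{-4}.
$$
Computing $Q$ requires only the eigenvalues of $H$ and the numbers $\tau,\beta$.

**Theorem 3.** *If $g\ge(\log N)^{C_0}$ and $1\le\nu\le\min(g,1/\tau)^{1/3}$, then*
$$
\mathbb E|Q(\nu)-Z(\nu)|^2\le(\log N)^C\nu^3(\tau+g^{-1}). \tag{5}
$$
*Suppose that $(\log N)^{C'}\le g\le N/(\log N)^{C'}$, with $C'$ large enough. Then, with probability tending to one, $\chi$ is the integer nearest to*
$$
\tfrac13\big[Q(16\nu)-6Q(4\nu)+8Q(\nu)\big],\qquad \nu=\log N. \tag{6}
$$
*In the same regime, one spectrum distinguishes any two given surfaces that are not Laplace isospectral, with probability tending to one.*

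The rest of the paper contains the proofs. We use the resolvent flow developed in [12, 13, 6]. The idea of closing it with operator and Hilbert–Schmidt norms of resolvent blocks appears in [7]. The use of the Ward identity to remove the zero mode goes back to [13]; see also [14] for a related use of Dirichlet forms. Curved surfaces are handled by Lemma 3, which needs no symmetry of the lattice, and by the local conservation law (19).

Let $L\ge\log N$ be a parameter with $g\ge L^{C_1}$, where $C_1$ is a large constant. *Negligible* means $O(N^{-n})$ for every $n$. We write $A\prec B$ if $|A|\le L^CB$ outside an event of negligible probability, with $C$ independent of $C_1$. All resolvent expressions to which we apply this notation are bounded by a power of $N$, so such estimates pass to moments.

Choose a point in each cell, and let $d(a,b)$ be the distance between the points of the sites $a,b$. A ball of radius $r\ge N^{-1/2}$ contains at most $CNr^2$ sites. We use the following standard facts about $\Sigma$ [15]: the Poincaré inequality on balls, the bound $p_t\le C(1+t^{-1})e^{-d^2/Ct}$, and the scale-invariant parabolic Harnack and Hölder estimates. From now on $s$ and $t$ denote times.

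We begin with classical diffusion.

**Lemma 1.** *The matrix $\Pi$ is symmetric and stochastic, $\|\Pi-\Pi^0\|\le N^{-98}$, and $\Pi_{ab}\le Cg^{-1}e^{-d(a,b)^2/C\tau}$. Moreover*
$$
|\operatorname{Tr}S^k-p(k\tau)|\le\frac C{g^2k\tau}+kN^{-90},\qquad \operatorname{Tr}S^k\le C\Big(1+\frac1{k\tau}\Big). \tag{7}
$$

*Proof.* Let $t=\tau/2$ and $\delta=t/(\log N)^2$. The function $h(t')=p_{t'}(u,v)$ is analytic and bounded by $N$ in the disc $|t'-t|<t/2$. By Harnack's inequality it is at most $Ch(t)$ on $[t/2,t]$. In the disc slit along this segment, the circle has harmonic measure $O(1/\log N)$ as seen from $t+\delta$. The two-constants theorem gives $h(t+\delta)\le C(h(t)+N^{-100})$.

Apply the Harnack and Hölder estimates at scale $\sqrt\delta\gg N^{-1/2}$. They show that $p_t$ oscillates by $o(1)(p_t+N^{-100})$ on a product of two cells. Since $\int e_a=N^{-1/2}$ and $\int|e_a|\le\sqrt{3/N}$, we get $\Pi^0_{ab}\ge-N^{-100}$. Also $\Pi^0_{aa}\ge1/N$. Together with the Gaussian bound, this proves the statements about $\Pi$.

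Let $P$ project onto the span of the $e_a$. Local affine approximation and elliptic regularity give $\|(1-P)f\|\le CN^{-1}\|\Delta f\|$ on the Neumann domain. The nonzero eigenvalues of $\Pi^0$ are those of $e^{\tau\Delta/4}Pe^{\tau\Delta/4}$. By min-max, the $i$-th lies between $e^{-\tau\lambda_i/2}(1-C\lambda_i^2/N^2)_+$ and $e^{-\tau\lambda_i/2}$. Hence
$$0\le p(k\tau)-\operatorname{Tr}(\Pi^0)^{2k}\le CkN^{-2}\sum_i\lambda_i^2e^{-k\tau\lambda_i}\le \frac{C}{g^2k^2\tau}.$$
This gives the first bound in (7). The second follows for $k\le N$, and then for all $k$ by monotonicity. ∎

Fix $\kappa>0$. For $\kappa^2\le|\xi|\le1$ and $0\le t\le1-\tau/L$, define
$$
K_t=\frac{\xi S}{1-t\xi S},\qquad \eta_t=1-t,\qquad \sigma=|1-t\xi|\ge\eta_t\ge1/N,
$$
$$
r_t=L\sqrt{\tau/\eta_t},\qquad \psi_t(a,b)=e^{-\sqrt{d(a,b)/r_t}},\qquad B_t(c)=\{a:d(a,c)\le L^4r_t\}.
$$
Both $|B_t(c)|$ and $\sum_a\psi_t(a,c)^{1/8}$ are $\prec g/\eta_t$. Outside $B_t(c)$ the function $\psi_t(\cdot,c)$ is negligible.

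**Lemma 2.** *We have $|(K_t)_{ab}|\le CLg^{-1}\psi_t(a,b)$. If $f,h$ are columns of $K_t$, $fh$ is their entrywise product, and $s\le t$, then*
$$
\|f\|_1\prec\sigma^{-1},\qquad \|(1-S)(fh)\|_1\prec g^{-1},\qquad
\sum_{d(a,b)\le2L^4r_s}|f_a-f_b|^2\prec\eta_s^{-2}. \tag{8}
$$

*Proof.* Write $\Pi^0=JJ^*$ with $J=Pe^{\tau\Delta/4}$, so that $J^*J\le e^{\tau\Delta/2}$. Operator monotonicity gives
$$\Pi^0(1-t\Pi^0)^{-1}\le J(1-te^{\tau\Delta/2})^{-1}J^*.$$
Since $0\le(\Pi^0)^2\le\Pi^0$ and $\|\Pi-\Pi^0\|\le N^{-98}$, it follows that
$$
\big(S(1-tS)^{-1}\big)_{aa}\le C\sum_{k\ge0}t^k\Big(\frac1{g(k+1)}+\frac1N\Big)\le\frac{CL}g. \tag{9}
$$
By the spectral theorem and Cauchy–Schwarz, $|(K_t)_{ab}|\le CL/g$.

For $\mu\in[0,1]$ we have
$$|1-t\xi\mu|\ge(\sigma+1-\mu)/3. \tag{10}$$
Let $\vartheta=\gamma\,d(\cdot,b)/\sqrt\tau$ with $\gamma\le1$. Let $u$ be a unit vector and $\mu=\langle u,Su\rangle$. Splitting $e^{\vartheta_a-\vartheta_c}-1$ into its even and odd parts gives
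$$|\langle u,(e^\vartheta Se^{-\vartheta}-S)u\rangle|\le C\gamma^2+C\gamma\sqrt{1-\mu}.$$
Take $\gamma^2=\sigma/C$ with $C$ large. Then (10) implies $\|e^\vartheta K_te^{-\vartheta}\|\le C/\sigma$. Interpolate this bound, with weight $1/L$, against the uniform one:
$$|(K_t)_{ab}|\le CLg^{-1}\exp\Big(-\frac{d(a,b)\sqrt{\sigma/\tau}}{CL}\Big).$$
This proves the pointwise bound and the bound on $\|f\|_1$.

For $f=K_t\delta_b$ we have $(1-S)f=\xi S\delta_b-(1-t\xi)Sf$, so $\|(1-S)f\|_1\prec1$. Consequently $\sum_{a,c}S_{ac}|f_a-f_c|^2\prec1/g$. The second bound in (8) now follows from
$$((1-S)(fh))_a=f_a((1-S)h)_a+h_a((1-S)f)_a-\sum_cS_{ac}(f_a-f_c)(h_a-h_c).$$

Finally, $f=\Pi y$ with $y=\xi\Pi(1-t\xi S)^{-1}\delta_b$. By (9) and (10), $\langle y,(1-S)y\rangle\prec1/g$. Put $\Psi=e^{\tau\Delta/2}\sum_a y_ae_a$. Then $f_a=\langle e_a,\Psi\rangle+O(N^{-90})$, and
$$\tau\|\nabla\Psi\|^2\le C\langle y,(1-\Pi^0)y\rangle\prec1/g.$$
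Bessel's and Poincaré's inequalities, applied on a cover by balls of radius comparable to $r\ge N^{-1/2}$ with bounded overlap, give
$$\sum_{d(a,c)\le r}|\langle e_a-e_c,\Psi\rangle|^2\le CNr^4\|\nabla\Psi\|^2.$$
Taking $r=2L^4r_s$ proves the last bound. ∎

The next lemma is deterministic. It shows that errors created on different length scales accumulate only logarithmically.

**Lemma 3.** *Let $\mathcal E_s$ be a continuous matrix path vanishing at $s=0$, and let $D$ solve*
$$D_s=\mathcal E_s+\int_0^s(K_uD_u+D_uK_u)\,du.$$
*Let $\delta\ge N^{-2}$. Assume the following for all $s\le t$.*

(a) *$(\mathcal E_s)_{ab}\prec\delta/g$, and this entry is negligible if $d(a,b)>2L^4r_s$.*

(b) *$\sum_{a,b}(\mathcal E_s)_{ab}\,h_a(f_b-f_a)\prec\delta/(g\eta_s^2)$ for all columns $f,h$ of $K_t$.*

(c) *Either $\sigma\ge\kappa^2$, or $\|(1-s\xi)D_s\mathbf 1\|_\infty\prec\delta$.*

*Then $(D_t)_{ab}\prec\delta/g$.*

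*Proof.* The propagator of $\dot f=K_tf$ is $U_{s,t}=1+(t-s)K_t$. Duhamel's formula gives
$$
D_t=\mathcal E_t+K_t\mathcal E'_t+\mathcal E'_tK_t+K_t\mathcal E''_tK_t, \tag{11}
$$
where $\mathcal E'_t=\int_0^t\mathcal E_s\,ds$ and $\mathcal E''_t=2\int_0^t(t-s)\mathcal E_s\,ds$.

By (a), the rows and columns of $\mathcal E_s$ have $\ell^1$ norms $\prec\delta/\eta_s$. Those of $\mathcal E'_s$ and $\mathcal E''_s$ therefore have norms $\prec\delta$. This bounds the first three terms of (11). By (b), an entry of the last term equals $\sum_ah_af_au_a(t)$ up to an error $\prec\delta/g$, where $u(t)=\mathcal E_t''\mathbf 1$.

We claim that
$$
u(t)=(1-S)v+\sigma v',\qquad \|v\|_\infty+\|v'\|_\infty\prec\delta. \tag{12}
$$
Since $\|\dot u\|_\infty\prec\delta$, this is immediate if $t\le\sigma$ or $\sigma\ge\kappa^2$. Otherwise it suffices to find such a representation of $u(s)$ at $s=t-\sigma$.

Put $\alpha=1-s\xi$, so that $|\alpha|\le2\sigma\le2\eta_s$. Apply (11) at time $s$ to $\alpha\mathbf 1$, and multiply by $1-s\xi S=1-S+\alpha S$. The result is
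$$
\xi^2Su(s)=(1-S+\alpha S)\big(\alpha D_s\mathbf 1-\alpha\mathcal E_s\mathbf 1-\xi\mathcal E'_s\mathbf 1\big)-\alpha\xi S\mathcal E'_s\mathbf 1 .
$$
The vector in the second parenthesis has entries $\prec\delta$, by (c) and the bounds above. Since $u=(1-S)u+Su$, the claim follows.

By (12) and Lemma 2,
$$\sum_ah_af_au_a\prec\delta\big(\|(1-S)(fh)\|_1+\sigma\|fh\|_1\big)\prec\delta/g.\qquad∎$$

We turn to the quantum problem. Let $E_c=\operatorname{diag}(\Pi_{ca})_a$. Then $\sum_cE_c=1$, $\operatorname{Tr}E_c=1$, $\operatorname{Tr}E_aE_b=S_{ab}$ and $\|E_c\|\le C/g$. Take independent matrix Brownian motions $W_c$ of the given symmetry class, and set
$$H_t=\sum_cE_c^{1/2}W_c(t)E_c^{1/2}.$$
This matrix has the law of $\sqrt t\,H$.

Put $\iota=2/\beta-1$. Let $A^\sharp$ be the transpose of $A$ for $\beta=1$ and its quaternion dual for $\beta=4$. The Itô rules are
$$
dW\,A\,dW=(\operatorname{Tr}A+\iota A^\sharp)\,dt,\qquad dW\operatorname{Tr}(A\,dW)=\tfrac2\beta A\,dt .
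$$
The second requires $A=A^\sharp$ when $\beta\ne2$.

For $|m|\le1$ with $|\operatorname{Im}m|\ge\kappa$, define
$$
z_t=-m^{-1}-tm,\qquad G=(H_t-z_t)^{-1},\qquad G^{ab}=E_a^{1/2}GE_b^{1/2},\qquad w_a=\operatorname{Tr}G^{aa}-m .
$$
We have $|\operatorname{Im}z_t|\ge\kappa\eta_t$, and $G=m$ at $t=0$. For two such parameters put
$$\xi=m_1m_2,\qquad T_{ab}=\operatorname{Tr}(G_1^{ab}G_2^{ba}),\qquad D=T-K_t.$$
If $m_1,m_2$ lie in the same half-plane, then $\sigma\ge\kappa^2$. Otherwise $|m_1-m_2|\ge2\kappa$. For $m_1\ne m_2$ the resolvent identity gives
$$
(1-t\xi)D\mathbf 1=\frac{\xi(w_1-w_2)}{m_1-m_2}. \tag{13}
$$
For matrices, $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

**Proposition 4.** *If $C_1$ is large enough, then for $t\le1-\tau/L$ and any deterministic matrix $A$,*
$$
\|G^{ab}\|\prec\frac1g,\qquad \|G^{ab}\|_2^2\prec\frac{\psi_t(a,b)}g,\qquad
\operatorname{Tr}A(G^{aa}-mE_a)\prec\frac{\|A\|}g,\qquad D_{ab}\prec\frac1{g^2}.
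$$

*Proof.* Consider the parameters $m_1,m_2,\bar m_1,\bar m_2$ and all their pairs together. Stop the flow when equality is first reached in one of the bounds
$$
\|G^{ab}\|\le L^5/g,\qquad |w_a|\le g^{-3/4},\qquad |D_{ab}|\le\min\big(g^{-7/4},\,g^{-11/10}\psi_t(a,b)\big). \tag{14}
$$
They are strict at $t=0$. We show that, outside a negligible event, they all improve up to the stopping time. By continuity the flow is then never stopped.

The pair $(m,\bar m)$ and Lemma 2 give $\|G^{ab}\|_2^2\le CL\psi_t/g$. Ward's identity reads
$$
\sum_cG^{ac}(G^{ac})^*=\sum_c(G^{ca})^*G^{ca}=\frac{\operatorname{Im}G^{aa}}{\operatorname{Im}z_t}. \tag{15}
$$
This matrix has trace at most $C/\eta_t$ and norm at most $CL^5/(g\eta_t)$.

We use the matrix martingale inequality [16] in the following form. Let $M$ be a continuous matrix martingale of dimension at most $2N$, starting at zero. If $\|dM\,dM^*\|$ and $\|dM^*dM\|$ are at most $v_s\,ds$, with $v$ deterministic, then
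$$\sup_{s\le t}\|M_s\|\le L\Big(\int_0^tv_s\,ds\Big)^{1/2}$$
outside an event of probability $4Ne^{-L^2/2}$. We apply this to the stopped processes, for $t$ in a grid of spacing $N^{-10}$. Between grid points our bounds vary by at most a factor two, and $K_t$ varies by at most $N^{-8}$. The estimates below therefore hold for all times simultaneously.

*Step 1: operator norms.* Itô's formula gives
$$
dG^{ab}=\sum_cG^{ac}(\Lambda_c\,dt-dW_c)G^{cb},\qquad \Lambda_c=w_c+\iota G^{cc}. \tag{16}
$$
By (15), the drift has norm at most $Cg^{-3/4}L^5/(g\eta_t)$. By the first Itô rule and (15), both variance rates are at most
$$C\max_{b,c}\|G^{cb}\|_2^2\cdot\frac{L^5}{g\eta_t}\le\frac{CL^6}{g^2\eta_t}.$$
Since $\int_0^tds/\eta_s\le L$, we obtain $\|G^{ab}\|\le CL^{9/2}/g$.

*Step 2: single traces.* Taking the trace of (16) gives $dw=K_tw\,dt+d\zeta$, where $K_t$ belongs to the pair $(m,m)$. The drift of $\zeta_a$ is
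$$(Dw)_a+\iota\sum_c\operatorname{Tr}(G^{ac}G^{cc}G^{ca})\prec\frac1{g\eta_t}.$$
Its variance rate is at most $C\sum_c\|G^{ca}G^{ac}\|_2^2\prec1/(g^2\eta_t)$. Thus $\zeta_a\prec1/g$.

The rows of $K_t$ have $\ell^1$ norm $\prec1$ for this pair, and $w=\zeta_t+K_t\int_0^t\zeta_s\,ds$. Hence $w_a\prec1/g$ and $\|\Lambda_c\|\prec1/g$. Now (16) shows that $\operatorname{Tr}AG^{aa}$ has drift $\prec\|A\|/(g\eta_t)$ and variance rate $\prec\|A\|^2/(g^2\eta_t)$. This proves the third assertion up to the stopping time.

*Step 3: the source.* Since $\dot K=K^2$, Itô's formula gives $dD=(KD+DK)\,dt+d\mathcal E$. Here $\mathcal E=\sum_c\mathcal E^c$ and
$$
\begin{aligned}
d\mathcal E^c_{ab}={}&\operatorname{Tr}\big[(\Lambda_{1,c}dt-dW_c)G_1^{cb}G_2^{ba}G_1^{ac}\big]
+\operatorname{Tr}\big[(\Lambda_{2,c}dt-dW_c)G_2^{ca}G_1^{ab}G_2^{bc}\big]\\
&+\big[\iota\operatorname{Tr}(G_1^{ac}G_2^{cb}G_1^{bc}G_2^{ca})+D_{ac}D_{cb}\big]dt .
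\end{aligned}\tag{17}
$$
The martingales for different $c$ are orthogonal. The block bounds give
$$
\text{drift of }\mathcal E^c_{ab}\prec g^{-3},\qquad \text{variance rate of }\mathcal E^c_{ab}\prec g^{-5}. \tag{18}
$$
Both are negligible unless $a,b\in B_t(c)$. Summing over $c$ and integrating proves hypothesis (a) of Lemma 3 with $\delta=1/g$. Hypothesis (c) follows from (13) and Step 2.

*Step 4: hypothesis (b).* For $\beta=1,4$ the matrices $T$ and $\mathcal E$ are symmetric. The sum in (b) then equals $-\frac12\sum_{a,b}\mathcal E_{ab}(h_a-h_b)(f_a-f_b)$, and (a) and (8) suffice.

For $\beta=2$, sum (17) over $b$ using the resolvent identity. The terms containing both $G_1$ and $G_2$ cancel, leaving
$$
\begin{aligned}
(z_1-z_2)\sum_bd\mathcal E^c_{ab}={}&\operatorname{Tr}\big[(w_{1,c}dt-dW_c)G_1^{ca}G_1^{ac}\big]
-\operatorname{Tr}\big[(w_{2,c}dt-dW_c)G_2^{ca}G_2^{ac}\big]\\
&-(w_{1,c}-w_{2,c})K_{ac}\,dt .
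\end{aligned}
$$
The row sums of $\mathcal E^c$ are therefore unchanged when $m_1$ and $m_2$ are exchanged. This exchange transposes $\mathcal E^c$. Hence, for each $c$ separately,
$$
\sum_b\mathcal E^c_{ab}=\sum_b\mathcal E^c_{ba}. \tag{19}
$$

By (19) we may replace $h_a$ by $h_a-h_c$ in the contribution of $\mathcal E^c$ to (b). Put
$$\Gamma_c=\sum_{a,b\in B_s(c)}|h_a-h_c|\,|f_b-f_a|.$$
Lemma 2 and Cauchy–Schwarz give
$$
\max_c\Gamma_c\prec\eta_s^{-2},\qquad \sum_c\Gamma_c\prec g\,\eta_s^{-3}. \tag{20}
$$
By (18), the sum in (b) has drift $\prec g^{-2}\eta_s^{-3}$ and variance rate $\prec g^{-4}\eta_s^{-5}$. Integration proves (b). In all three classes, Lemma 3 now gives $D_{ab}\prec g^{-2}$.

*Step 5: decay.* Suppose $d(a,c)\le d(c,b)$; the other case is symmetric. Since $\sqrt{x+y}\le\sqrt x+\frac12\sqrt y$ for $y\le x$,
$$\psi_t(a,c)^{1/2}\psi_t(c,b)\le\psi_t(a,b).$$
Interpolating the two block bounds gives $\|G^{ac}\|\prec g^{-5/8}\psi_t(a,c)^{3/8}$. In (17), use this for the blocks joining $a$ and $c$, and the Hilbert–Schmidt bound for the other blocks.

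Apart from a common factor $\psi_t(a,b)\psi_t(a,c)^{1/8}$, the products of three blocks have trace norm $\prec g^{-13/8}$, the trace of four blocks is $\prec g^{-9/4}$, and $D_{ac}D_{cb}\prec g^{-11/5}$. Summing over $c$, we find that $\mathcal E_{ab}$ has drift $\prec g^{-6/5}\psi_t/\eta_t$ and variance rate $\prec g^{-9/4}\psi_t^2/\eta_t$. Since $\psi_t$ increases with $t$, we get $\mathcal E_{ab}\prec g^{-9/8}\psi_t(a,b)$.

Choose $s$ with $\eta_s=\min(1,16\eta_t)$, and write
$$D_t=U_{s,t}D_sU_{s,t}+\int_s^tU_{u,t}\,d\mathcal E_u\,U_{u,t}.$$
If $s=0$, the first term vanishes. Otherwise $\psi_s^{1/2}=\psi_t$, and the geometric mean of the two bounds on $D$ in (14) gives $|(D_s)_{ab}|\le g^{-7/5}\psi_t(a,b)$.

Multiplication by $\eta_tK_t$ preserves entrywise bounds by $\psi_t$ up to powers of $L$, because $\sum_c\psi_t(a,c)\psi_t(c,b)\prec\psi_t(a,b)\,g/\eta_t$. Integrating by parts in $u$ therefore yields $(D_t)_{ab}\prec g^{-9/8}\psi_t(a,b)$. For $C_1$ large, every bound in (14) has now improved. ∎

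In the unitary class, averaging gains one more power of $g$. Let $\partial_c[B]$ be the complex-linear derivative with respect to $W_c$ in the direction $B$.

**Lemma 5.** *For $\beta=2$,*
$$\mathbb Ew_a\prec g^{-2},\qquad \mathbb E[w_{1,a}w_{2,b}^2]\prec g^{-4},\qquad \mathbb ED_{ab}\prec g^{-3}.$$

*Proof.* Put $w_{bc}=\operatorname{Tr}E_b(G^{cc}-mE_c)$, which is $\prec g^{-2}$. Let $\Phi$ be a polynomial in resolvent entries. Gaussian integration by parts in $\operatorname{Tr}(H_tGE_b)=1+z_t(m+w_b)$ gives
$$
\mathbb E\big[((1-tm^2S)w)_b\,\Phi\big]=tm\sum_c\mathbb E\big[w_cw_{bc}\Phi-\partial_c[G^{cc}E_b]\Phi\big]. \tag{21}
$$
Only the $\prec g$ sites with $d(b,c)\le L\sqrt\tau$ contribute non-negligibly. The rows of $(1-tm^2S)^{-1}$ have $\ell^1$ norm $\prec1$. Taking $\Phi=1$ proves the first bound.

Call a trace of $n\ge2$ resolvent blocks, with deterministic insertions of norm at most one, an *$n$-loop*. It is $\prec g^{1-n}$. Its derivative in (21) is a sum of $n$ loops of length $n+2$, each multiplied by $O(1/g)$. Hence
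$$\mathbb E[w_a\Phi]\prec g^{-4}\quad\text{for every 3-loop }\Phi. \tag{22}$$
Next take $\Phi=w_{2,j}^2$. Its derivative is $O(1/g)$ times the product of $w_{2,j}$ and a 3-loop. So (21) and (22) prove the second bound.

By (22) and Proposition 4, the expected drift in (17) is $\prec g^{-4}$. It is negligible unless $a,b\in B_t(c)$. In view of (13), (19) and (20), the paths $\mathbb E\mathcal E$ and $\mathbb ED$ satisfy Lemma 3 with $\delta=g^{-2}$. ∎

We now pass to level correlations. Let $m(z)$ be the root of $m^2+zm+1=0$ in the unit disc. Consider $z,z'$ with real parts in a compact subset of $(-2,2)$ and with nonzero bounded imaginary parts. Put $\eta=\min(|\operatorname{Im}z|,|\operatorname{Im}z'|)$ and $t=\max(|m(z)|,|m(z')|)^2$, so that $1-t\asymp\eta$.

Use the flow with parameters $m(z)/\sqrt t$ and $m(z')/\sqrt t$, and rescale. Proposition 4 and Lemma 5 then apply to $G=(H-z)^{-1}$ and $G'=(H-z')^{-1}$, with
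$$K^{zz'}=mm'S(1-mm'S)^{-1},\qquad m=m(z),\quad m'=m(z').$$
We take $L=\log N+C\tau/\eta$ and $C_0=2C_1$. The condition $g\ge L^{C_1}$ holds whenever $\eta\ge\eta_*:=\tau g^{-1/C_0}$.

Define
$$
X(z)=\operatorname{Tr}G-Nm-\frac{\iota m}{1-m^2}\operatorname{Tr}K^{zz},\qquad
V(z)=\sum_cV_c,\qquad V_c=w_c^2+\iota D^{zz}_{cc}.
$$
Note that $V_c\prec g^{-2}$. Integration by parts in $\operatorname{Tr}HG=N+z\operatorname{Tr}G$ gives the exact identity
$$
(m^{-1}-m)\,\mathbb E[X\Phi]=\mathbb E[V\Phi]-\frac2\beta\sum_c\mathbb E\,\partial_c[G^{cc}]\Phi. \tag{23}
$$
Also,
$$
-\sum_c\partial_c[G^{cc}]X(z')=\partial_{z'}\operatorname{Tr}T^{zz'}. \tag{24}
$$

*Proof of Theorem 1.* Take $\Phi=X(z')-\mathbb EX(z')$ in (23). We have $\mathbb E\operatorname{Tr}D^{zz'}\prec Ng^{-1-q}$. Cauchy's estimate therefore gives
$$\partial_{z'}\mathbb E\operatorname{Tr}D^{zz'}\prec(g^q\tau\eta)^{-1}.$$

It remains to bound $\mathbb E[V\Phi]=\sum_{c,j}\operatorname{Cov}(V_c,w'_j)$, where covariances are bilinear. By Proposition 4, the derivatives of $V_c$ and $w'_c$ with respect to $W_a$ are negligible for $a\notin B_t(c)$. The Gaussian Poincaré inequality shows that each of them differs negligibly, in $L^2$, from a function of $(W_a)_{a\in B_t(c)}$.

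For each $c$, therefore, only $\prec g/\eta$ values of $j$ matter. Each contributes $\prec g^{-2-q}$, by Proposition 4 if $q=1$ and by Lemma 5 if $q=2$. The total is again $\prec(g^q\tau\eta)^{-1}$. Since $dm/dz=m^2/(1-m^2)$, we have proved
$$
\operatorname{Cov}(\operatorname{Tr}G,\operatorname{Tr}G')-\mathcal C(z,z')\prec\frac1{g^q\tau\eta},\qquad
\mathcal C=\frac2\beta\,\partial_z\partial_{z'}\sum_{k\ge1}\frac{\operatorname{Tr}S^k}k(mm')^k. \tag{25}
$$
By (7), $|\mathcal C|\le C(\eta^{-2}+(\tau\eta)^{-1})$ for all $\eta>0$.

Now use the Helffer–Sjöstrand formula
$$\operatorname{Tr}F_i(H)=\frac1\pi\int\bar\partial\tilde F_i(z)\operatorname{Tr}G(z)\,d^2z.$$
For any fixed $n$, the extension $\tilde F_i$ can be supported in $|x-E|\le C\omega$, $|y|\le\omega$, with $|\bar\partial\tilde F_i|\le C_n\omega^{-1}(|y|/\omega)^n$. For $|y|<\eta_*$, the spectral decomposition gives
$$|\operatorname{Tr}G(x+iy)|\le\frac{2\eta_*}{|y|}\,|\operatorname{Tr}G(x+i\eta_*)|.$$
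The last trace has $L^2$ norm $O(N)$. This strip thus contributes at most $CN\eta_*(\eta_*/\omega)^n\le g^{-3}$ in $L^2$, if $n$ is large.

Outside the strip we apply (25). The factors $(|y|/\omega)^n$ absorb all powers of $\omega/\eta$, including those arising from $L$. The integrated error is $O((\log N)^Cg^{-q}\omega/\tau)$, and the variances are $O((\log N)^C\omega/\tau)$. The cross terms with the strip fit within this error, and so does restoring the strip in the integral of $\mathcal C$.

Since $m(2\cos\theta+i0)=-e^{-i\theta}$,
$$\frac1\pi\int\bar\partial\tilde F_i\;\partial_z(m^k)\,d^2z=(-1)^kk\hat F_i(k).$$
The main term is therefore $\frac2\beta\sum_kk\operatorname{Tr}S^k\,\hat F_1(k)\hat F_2(k)$. We have $|\hat F_i(k)|\le C\omega(1+k\omega)^{-2}$. By (7), replacing $\operatorname{Tr}S^k$ by $p(k\tau)$ costs $O(g^{-2}\omega/\tau)$. ∎

*Proof of Theorem 2.* Insert (2) into (3). By the bound on $\hat F_i$, the remainder in (2) contributes $O(\sqrt{\tau/\omega})$. The other three terms are multiples of $\sum_kk^\gamma\hat F_1(k)\hat F_2(k)$ with $\gamma=0,\frac12,1$.

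Because the supports are disjoint, we may take Abel sums under the integrals that define $\hat F_1,\hat F_2$. For $x\ne0$ in a compact subset of $(-2\pi,2\pi)$,
$$
\sum_{k\ge1}k^\gamma\cos kx=-a_\gamma|x|^{-1-\gamma}+O(1),\qquad a_0=0,\quad a_{1/2}=\sqrt{\pi/8},\quad a_1=1 .
$$
Hence
$$
\sum_{k\ge1}k^\gamma\hat F_1(k)\hat F_2(k)=-\frac{a_\gamma}{2\pi^2}\iint\frac{F_1(2\cos\theta)F_2(2\cos\theta')}{|\theta-\theta'|^{1+\gamma}}\,d\theta\,d\theta'+O(\omega^2).
$$
Substitute $2\cos\theta=E+\omega u$, for which $|d\theta/du|=\omega(4-E^2)^{-1/2}(1+O(\omega))$. This gives the two kernels in (4). The remaining errors are $O(\omega^2/\tau)$, which is the last term of (4). ∎

*Proof of Theorem 3.* Here $\eta\asymp\epsilon\ge\tau$, so $L\asymp\log N$. Put
$$\tilde Y(m)=\epsilon^2m\partial_m\big[(m^{-1}-m)X\big],\qquad z=-m-m^{-1}.$$
Since $\operatorname{Tr}S\le C/\tau$, we have $Y-\tilde Y=O(\epsilon\nu)$. Also $\overline{\tilde Y(m)}=\tilde Y(\bar m)$. Differentiating (23) and using (24) gives
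$$
\mathbb E\Big[\tilde Y(m)\prod_j\tilde Y(m_j)\Big]
=\mathbb E\Big[\rho\prod_j\tilde Y(m_j)\Big]
+\sum_j\mathbb E\Big[\big(b(mm_j)+\rho_j\big)\prod_{i\ne j}\tilde Y(m_i)\Big], \tag{26}
$$
where
$$
b(\xi)=\frac2\beta\epsilon^4\sum_{k\ge1}k^3\xi^k\operatorname{Tr}S^k,\qquad
\rho=\epsilon^2m\partial_mV,\qquad
\rho_j=\frac2\beta\epsilon^4m\partial_m(m_j\partial_{m_j})^2\operatorname{Tr}D .
$$
By Proposition 4 and Cauchy's estimate, $\rho$ and $\rho_j$ have $L^4$ norms $\prec\nu/g$. If $\mu_i$ are the eigenvalues of $S$, then (9) and (10) give
$$
|b(\xi)|\le C\epsilon^4\sum_i\frac{\mu_i}{|1-\xi\mu_i|^4}\prec\nu\Big(\frac\epsilon{|1-\xi|}\Big)^3,\qquad |\xi|=e^{-\epsilon}.
$$

Apply (26) to $\mathbb E|\tilde Y|^4$. Hölder's inequality and $\nu\le g$ give $\|\tilde Y\|_{L^4}\prec\sqrt\nu$. Now let $m=e^{-\epsilon/2+i\theta}$ and $m'=e^{-\epsilon/2+i\theta'}$. Two further applications of (26) give
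$$
\mathbb E|\tilde Y(m)|^2-b(e^{-\epsilon})\prec\frac{\nu^{3/2}}g,
$$
$$
\operatorname{Cov}\big(|\tilde Y(m)|^2,|\tilde Y(m')|^2\big)\prec\frac{\nu^2\epsilon^3}{(\epsilon+|\theta-\theta'|)^3}+\frac{\nu^{5/2}}g .
$$
The average of the last bound over $\theta,\theta'$ is $O(\nu^3(\tau+1/g))$. Replacing $\tilde Y$ by $Y$ changes $Q$ by $\prec\epsilon\nu^{3/2}$ in $L^2$, which is also within (5).

By (7) and a Riemann sum,
$$
\frac\beta2\,b(e^{-\epsilon})=\int_0^\infty u^3e^{-u}p(u/\nu)\,du+O(\epsilon\nu+\nu g^{-2}).
$$
The integral equals $Z(\nu)$. This proves (5).

Finally, (2) gives
$$
Z(\nu)=\frac\nu{2\pi}+\frac{15}{64}|\partial\Sigma|\sqrt\nu+\chi+O(\nu^{-1/2}).
$$
The combination (6) removes the first two terms and preserves the third. The statement about $\chi$ follows from (5) and Chebyshev's inequality. The poles of the meromorphic function $Z$ determine the nonzero $\lambda_i$ with their multiplicities. Two surfaces that are not isospectral therefore have different values of $Z(\nu)$ at some fixed $\nu\ge1$, and $Q(\nu)$ separates them. ∎

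To summarize, for Gaussian band matrices with heat-kernel profile, the interference corrections to the two-level function are small enough to expose the topology of the surface over the ranges predicted in [4], up to logarithms and provided $(\log N)^C\le g\le N^{1/7}$. When the sample is much larger than the band width, the effect is self-averaging in energy, so the Euler characteristic can be read from one list of eigenvalues. We have not treated random Schrödinger operators, or the Anderson transition itself, where $g$ is of order one.
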